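# Finite Size Effects in Regular MacKay–Neal Codes with K, L ≥ 3 under Optimal Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** MacKay–Neal (MN) codes are built from two sparse matrices with $K$ and $L$ ones per row. Replica calculations predicted that they reach Shannon's bound at fixed connectivity, and left their finite size behaviour open. We treat every $K\ge3$, every odd $L\ge3$ and every admissible rate. Once one message bit is frozen and a fraction $O(1/M)$ of the codes of length $M$ is discarded, no non-zero word is more likely to be a codeword than in a random linear code, up to a constant factor. The codes meet the Gilbert–Varshamov bound. For unbiased messages and optimal decoding, their mean block error probability on a memoryless symmetric channel exceeds that of the best code of the same size by $O(M^{-1/2})$. For the binary symmetric channel we derive the scaling law at the transition, including its logarithmic shift. We also determine, up to constant factors, the error probability between the critical rate and capacity and the success probability above capacity. Both match those of the best codes. The scaling law extends to a variant with linear-time encoding, provided $K$ is even and large enough for the given rate and noise range.

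## I. Introduction

When $N$ message bits are sent as $M$ coded bits through a binary symmetric channel (BSC) with flip rate $p$, Shannon's theorem [1] allows reliable decoding for $p<p_c$, where

$$H_2(p_c)=1-R,\qquad R=N/M,\qquad p_c<\tfrac12, \tag{1}$$

and $H_2$ is the binary entropy. Random codes reach this limit, and they also approach it essentially as fast as any code can as $M$ grows [2,3]. Gallager's sparse codes [4] do not reach it unless their connectivity diverges.

The codes of MacKay and Neal [5] differ from Gallager's in that the message bits enter the parity checks without being transmitted. Using the replica method, Murayama, Kabashima, Saad and Vicente [6] predicted that this suffices to saturate Shannon's bound at small fixed connectivity; see also [7]. They listed the finite size effects on both sides of capacity as an open problem.

Kasai [8] recently proved that the codes with $K=L=3$ achieve capacity under optimal decoding, starting from a first moment count on the BSC. He also proved that their spatially coupled versions achieve it under belief propagation [9], and that specified degree choices attain the Gilbert–Varshamov distance [10]. Capacity and distance results of this kind do not determine the finite size behaviour.

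For other ensembles, Hsu and Anastasopoulos [11] reached capacity with bounded graphical complexity. Liu and Effros [12] obtained the optimal second-order rate for Gallager-type codes whose degrees grow with the length. Specially designed encoding circuits of linear size can reproduce the pairwise statistics of a random code exactly [13].

Here we show that the plain regular MN ensemble already obeys the pairwise bound of a random linear code, up to a constant factor, for all $K\ge3$ and odd $L\ge3$. This requires freezing one message bit and discarding a fraction $O(1/M)$ of the codes. The optimal finite size laws then follow. The main new ingredient is an entropy inequality that involves neither the rate nor the channel. All decoding results concern unbiased messages and maximum likelihood decoding; we make no claim about efficient decoding.

Section II defines the codes, and section III bounds their annealed entropy. Section IV compares them with random linear codes. Section V derives the finite size effects, and section VI treats a construction with a linear-time encoder. The longer derivations are in the appendices.

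## II. Regular MN codes

Fix integers $K\ge3$, $C>K$ and $L\ge3$, and let $M\to\infty$ through values for which $N=KM/C$ is an integer. Thus $R=K/C$.

The matrix $C_s$ is uniform among $M\times N$ Boolean matrices with $K$ ones per row and $C$ per column. Independently, $C_n$ is uniform among $M\times M$ Boolean matrices that have $L$ ones per row and column and are invertible modulo 2. For even $L$ the all-one vector $\mathbf 1$ would lie in the kernel, so $L$ must be odd. A message $\xi$ is encoded as

$$z_0=C_n^{-1}C_s\,\xi \pmod 2 .$$

The message $\mathbf 1$ is always mapped to $\mathbf 0$ or $\mathbf 1$, according to the parity of $K$. We remove this mirror symmetry by requiring $\xi_1=0$, which leaves $k=N-1$ information bits. We write $\mathcal C$ for the set of codewords and $|\cdot|$ for Hamming weight.

Calculations are made in the configuration model, whose law we denote by $P_0$. Each row and column is given as many sockets as it should have ones. The row and column sockets of each matrix are matched uniformly, and the entries count edges modulo 2. Conditioning on the absence of multiple edges and on the invertibility of $C_n$ gives the ensemble above.

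The letter $c$ denotes positive constants independent of $M$, which may change from line to line. Throughout, $M$ is sufficiently large.

## III. The annealed entropy

In the gauge where the true message and noise are zero, the states competing with them are the solutions of

$$C_sS=C_n\tau \pmod 2. \tag{2}$$

We classify a pair $(S,\tau)$ by its magnetisations $x=1-2|S|/N$ and $y=1-2|\tau|/M$, and put

$$I(x)=1-H_2\!\left(\frac{1-x}{2}\right)=\frac1{\ln2}\sum_{n\ge1}\frac{x^{2n}}{2n(2n-1)} . \tag{3}$$

**Lemma 1.** *There is a continuous function $\Delta:[0,1]\to[0,\infty)$, positive on $(0,1)$, such that for fixed $K,L\ge3$ and uniformly in $(S,\tau)$,*

$$P_0(C_sS=C_n\tau)\le M^{O(1)}\,2^{-M\left[1-I(x)I(y)+\Delta\left(\sqrt{|xy|}\right)\right]} . \tag{4}$$

The proof is given in Appendix A. At most $2^{N(1-I(x))+M(1-I(y))}$ pairs have magnetisations $x,y$. The expected number of solutions among them is therefore at most $M^{O(1)}2^{M\Sigma(x,y)}$, where

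$$\Sigma(x,y)=\big(1-I(x)\big)\big(R-I(y)\big)-\Delta\big(\sqrt{|xy|}\big). \tag{5}$$

The factorisation in (5) explains why the rate plays no role. If $I(y)>R$, the exponent is negative except possibly at $|x|=|y|=1$. If $I(y)<R$, it is largest at the paramagnetic value $x=0$, where it equals the exponent of a random code.

Near these two places the polynomial factor in (4) is too large for our purposes, and we use the following estimates.

**Lemma 2.**

*(a) Fix $x_1<1$. For all Boolean vectors $t$ and all $S$ with $|x|\le x_1$,*

$$P_0(C_sS=t)\le c\,2^{-M}\big(1+|x|^K\big)^M .$$

*The same holds for $C_n\tau$, with $y$ and $L$ in place of $x$ and $K$.*

*(b) There is $\eta>0$ such that the expected number, under $P_0$, of solutions of (2) with $2\le|S|+|\tau|\le\eta M$ is $O(1/M)$, and no solution has $|S|+(M-|\tau|)\le\eta M$.*

**Lemma 3.** *The $P_0$-probability that there are no multiple edges and $C_n$ is invertible is bounded away from zero.*

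These are proved in Appendices B and C. We also need the bound

$$\sum_{S\in\{0,1\}^N}e^{Nx^2/4}\le\sqrt2\;2^N, \tag{6}$$

which follows by linearising the square with a Gaussian integral and using $\cosh t\le e^{t^2/2}$.

## IV. Equilibrium properties: comparison with random linear codes

A random linear code of dimension $k$ contains any given non-zero word with probability close to $2^{k-M}$. Our main result is the corresponding upper bound for MN codes.

**Theorem 1.** *Let $K\ge3$, $C>K$, and let $L\ge3$ be odd.*

*(a) For each fixed $\delta\in(0,p_c)$, the following event $\mathcal G_\delta$ has probability $1-O(1/M)$: every non-zero message with $\xi_1=0$ has a codeword of weight strictly between $\delta M$ and $(1-\delta)M$.*

*(b) There are $\delta\in(0,p_c)$ and $\kappa\ge1$, depending only on $K,L,C$, such that for all large $M$,*

$$\Pr(\tau\in\mathcal C\mid\mathcal G_\delta)\le\kappa\,2^{k-M}\qquad\text{for every }\tau\ne\mathbf 0. \tag{7}$$

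Part (a) says that the encoder is injective and meets the Gilbert–Varshamov bound.

*Proof.* By Lemma 3, upper bounds under $P_0$ transfer to our ensemble at the cost of a constant factor.

(a) The pair $(\mathbf 1,K\mathbf 1 \bmod 2)$ solves (2). Adding it to a solution reverses $x$ and preserves $|y|$. So if $\mathcal G_\delta$ fails, there is a non-zero solution with $x\ge0$ and $|y|\ge1-2\delta$.

Without multiple edges no column vanishes, so no solution has $|S|+|\tau|=1$. Lemma 2(b) then excludes neighbourhoods of $(x,y)=(1,\pm1)$, except with probability $O(1/M)$.

Throughout the region under consideration $I(y)>R$. The first term of (5) is thus negative for $x<1$, and the second is negative for $x=1$, $|y|<1$. By compactness, $\Sigma$ is bounded above by a negative constant outside the two neighbourhoods. Since $(x,y)$ takes $O(M^2)$ values, solutions there have exponentially small probability.

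(b) Consider

$$\Gamma(x,y)=I(x)\big(I(y)-R\big)-\Delta\big(\sqrt{|xy|}\big)$$

on the compact set $|x|\ge R/4$, $|y|\le1-2p_c$. If $I(y)<R$, the first term is negative. If $I(y)=R$, then $0<|xy|<1$ and the second is negative. By continuity there are $\delta\in(0,p_c)$ and $\gamma>0$ such that $\Gamma\le-\gamma$ whenever $|x|\ge R/4$ and $|y|\le1-2\delta$.

On $\mathcal G_\delta$, non-zero words with $|y|\ge1-2\delta$ are not codewords. For any other $\tau$ we sum $P_0(C_sS=C_n\tau)$ over $S$. By (4), the terms with $|x|\ge R/4$ contribute at most $M^{O(1)}2^{N-M}2^{-\gamma M}$.

For $|x|<R/4$ we have $M|x|^K\le Nx^2/4$. Conditioning on $C_n$, Lemma 2(a) and (6) bound the sum of these terms by $c\,2^{N-M}$. Dividing by $\Pr(\mathcal G_\delta)$ gives (7). ∎

We fix this $\delta$, and write $\langle\cdot\rangle$ for the average over codes conditioned on $\mathcal G_\delta$.

## V. Decoding: finite size effects

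Let $P_e$ be the block error probability under maximum likelihood decoding. Let $\epsilon^*(m)$ be the infimum of the average error probability over all codes of length $M$, linear or not, with at least $m$ equally likely messages.

### A. Channels with arbitrary memory

We call a channel *symmetric* if the receiver sees $z_0+\zeta$ and side information $\omega$, where $(\zeta,\omega)$ is independent of the input and otherwise arbitrary. Every memoryless binary-input output-symmetric channel has this form, with independent flip rates $\omega_j\in[0,\tfrac12]$ as side information.

**Theorem 2.** *Under the assumptions of Theorem 1, the following hold with the constant $\kappa$ of (7).*

*(a) On every symmetric channel,*

$$\langle P_e\rangle\le\int_0^\infty\epsilon^*\big(\lambda\kappa2^k\big)\,\frac{2\lambda\,d\lambda}{(1+\lambda)^3},\qquad\left\langle\frac{1-\epsilon^*(2^k)}{1-P_e}\right\rangle\le1+\kappa . \tag{8}$$

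*(b) On any channel $W$ with input set $\{0,1\}^M$, add to the codeword a uniform vector known to the receiver, and include it in the average. Then*

$$\langle P_e\rangle\le\mathbb E\min\Big\{1,\ \kappa2^k\Pr\big[W(z|v')\ge W(z|v)\,\big|\,v,z\big]\Big\}, \tag{9}$$

*where $v,v'$ are independent uniform words and $z$ is the output for input $v$.*

The weight in (8) is a probability density. The MN code is thus, on average, as reliable as the best code carrying $\log_2(\kappa\lambda)$ more bits. The law of this random excess has an exponential tail and depends on neither $M$ nor the channel. Equation (9) is the random-coding union bound [3] with a loss of $\log_2\kappa$ bits. Related comparisons between random coding and converse bounds appear in [14].

*Proof.* (a) Let $U$ be uniform on $(0,1)$, and define

$$\vartheta=U\,P(\zeta|\omega),\qquad\mathcal A=\{e:P(e|\omega)\ge\vartheta\},\qquad\Omega=|\mathcal A|,\qquad X=2^{k-M}\Omega .$$

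Given $\omega$, the pair $(\zeta,\vartheta)$ has density $\mathbb 1\{0<\vartheta\le P(\zeta|\omega)\}$. Hence $\vartheta$ has density $\Omega(\vartheta)$, and given $(\omega,\vartheta)$ the noise is uniform on $\mathcal A$.

Even if $\vartheta$ is revealed, a code with at least $m$ messages succeeds with conditional probability at most $2^M/(m\Omega)$. Therefore

$$\epsilon^*(m)\ge\mathbb E\Big(1-\frac{2^M}{m\Omega}\Big)_+ . \tag{10}$$

For a linear code, the success probability given $\omega$ is the sum, over cosets, of the largest value of $P(e|\omega)$ in the coset. This equals the mean of $n_{\mathcal A}/\Omega$, where $n_{\mathcal A}$ is the number of cosets meeting $\mathcal A$.

Let $\Omega Y$ count the ordered pairs of distinct elements of $\mathcal A$ lying in a common coset. The Cauchy–Schwarz inequality gives $n_{\mathcal A}\ge\Omega/(1+Y)$, so $1-P_e\ge\mathbb E(1+Y)^{-1}$. By (7), $\langle Y\rangle\le\kappa X$. Jensen's inequality and (10) now yield

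$$\mathbb E\Big(1-\frac1X\Big)_+\le\epsilon^*(2^k)\le\langle P_e\rangle\le\mathbb E\,\frac{\kappa X}{1+\kappa X}. \tag{11}$$

The first claim in (8) follows from (10), (11) and the identity

$$\frac{t}{1+t}=\int_0^\infty\Big(1-\frac1{\lambda t}\Big)_+\frac{2\lambda\,d\lambda}{(1+\lambda)^3}.$$

For the second, put $f=\min(1,1/X)$, so that $1-\epsilon^*(2^k)\le\mathbb Ef$. By Cauchy–Schwarz,

$$(\mathbb Ef)^2\le(1-P_e)\,\mathbb E\big[(1+Y)f^2\big].$$

The code average of the last factor is at most $(1+\kappa)\mathbb Ef$, which proves the claim.

(b) The transmitted word $v$ is uniform and independent of $\mathcal C$. Its competitors are the words $v+\tau$ with $\tau\in\mathcal C\setminus\{\mathbf 0\}$. Condition on $(v,z)$ and apply the union bound with (7). ∎

On a memoryless symmetric channel, Gallager's estimate [15] of the right side of (9) gives $\langle P_e\rangle\le\kappa2^{-ME_r(R)}$, where $E_r$ is the random-coding exponent. By the sphere-packing bound [15], no code has a better exponent between the critical rate and capacity.

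A single code attains $E_r$ on all these channels, by the argument of Shulman and Feder [16]. Markov's inequality shows that, with probability $1-O(1/M)$, the code has at most $\kappa M^22^{k-M}\binom Mw$ words of each weight $w>0$. A random permutation of its coordinates then satisfies (7) with $\kappa M^2$ in place of $\kappa$, and leaves $P_e$ unchanged.

### B. Memoryless channels near capacity

In the critical window the noise level varies with $M$, so we need a statement that is uniform in the channel. Call a memoryless symmetric channel *$\theta$-regular* if one of the following holds:

- $\Pr(\theta\le\omega_1\le\tfrac12-\theta)\ge\theta$;
- it is an erasure channel with erasure probability in $[\theta,1-\theta]$.

Every memoryless symmetric channel with capacity in $(0,1)$ is $\theta$-regular for some $\theta>0$.

**Theorem 3.** *Under the assumptions of Theorem 1, for each $\theta>0$ and uniformly over $\theta$-regular channels,*

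$$0\le\langle P_e\rangle-\epsilon^*(2^k)\le c\,M^{-1/2}. \tag{12}$$

*Proof.* We show that

$$\Pr(t\le\Omega\le2t)\le cM^{-1/2}\qquad\text{for all }t>0. \tag{13}$$

Each outer integrand in (11) differs from $\mathbb 1\{X\ge1\}$ by at most $\kappa\min(X,1/X)$. Summing (13) over dyadic ranges will then show that all four members of (11) equal

$$\Pr(X\ge1)+O(M^{-1/2}). \tag{14}$$

We use the Kolmogorov–Rogozin inequality [17]. Suppose that $\nu$ terms of a sum of independent variables each put mass at most $1-\theta$ on every interval of length $\gamma$. Then the sum puts mass at most $c/\sqrt{\theta\nu}$ on every such interval.

For an erasure channel $\log_2\Omega$ is the number of erasures, and (13) follows at once.

Otherwise put $\sigma=-\log_2P(\zeta|\omega)$ and $q(\omega)=\sup_s\Pr(s\le\sigma\le s+1\mid\omega)$. Given $\omega$, the variable $\sigma$ is a sum of independent terms. Each position with $\theta\le\omega_j\le\tfrac12-\theta$ contributes a term with two values, separated by a constant and each of probability at least $\theta$. The number of such positions is binomial with mean at least $\theta M$. Hence $\mathbb Eq(\omega)\le cM^{-1/2}$.

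For any fixed level $\vartheta_1$,

$$\vartheta_1\Omega(\vartheta_1)=\mathbb E\big[\vartheta_12^\sigma\,\mathbb 1\{\vartheta_12^\sigma\le1\}\,\big|\,\omega\big]\le2q(\omega).$$

Take $\vartheta_1$ to be the largest level with $\Omega\ge t$; if there is none, the event in (13) is empty. Since $\vartheta$ has density $\Omega$, the conditional probability of that event is at most $2t\vartheta_1\le4q(\omega)$. This proves (13). ∎

Every code has $P_e\ge\epsilon^*(2^k)$, so Markov's inequality makes (12) a statement about typical codes as well. Removing the conditioning on $\mathcal G_\delta$ changes the average by only $O(1/M)$.

### C. The binary symmetric channel

Let $F_n=\tfrac12\ln\frac{1-p}{p}$ be the noise field, and $F_c$ its value at $p_c$. Let $Q$ be the standard Gaussian tail function, and put

$$D=p_c\ln\frac{p_c}{p}+(1-p_c)\ln\frac{1-p_c}{1-p}.$$

We write $\asymp$ for equality up to factors bounded away from $0$ and $\infty$ as $M\to\infty$.

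**Theorem 4.** *Under the assumptions of Theorem 1, the following hold on the BSC. They also hold with $\epsilon^*(2^k)$ in place of $\langle P_e\rangle$.*

*(a) Uniformly for $p$ in compact subsets of $(0,\tfrac12)$,*

$$\langle P_e\rangle=Q\!\left(\frac{M(p_c-p)+\dfrac{\ln M}{4F_c}}{\sqrt{Mp(1-p)}}\right)+O(M^{-1/2}). \tag{15}$$

*(b) For fixed $p$ with $F_c<F_n<2F_c$, that is, for $R$ strictly between the critical rate and capacity,*

$$\langle P_e\rangle\asymp M^{-F_n/(2F_c)}e^{-MD}.$$

*(c) For fixed $p\in(p_c,\tfrac12)$, that is, above capacity,*

$$1-\langle P_e\rangle\asymp M^{-F_n/(2F_c)}e^{-MD}.$$

For the best codes, laws of this type are classical [2,3]. What is new is that MN codes obey them.

*Proof.* Here $\mathcal A$ is a Hamming ball. Let $V_j$ be the volume of the ball of radius $j$, and $j_*$ the least $j$ with $V_j\ge2^{M-k}$. For $j/M$ near $p_c$, Stirling's formula gives $V_j\asymp M^{-1/2}2^{MH_2(j/M)}$. Hence

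$$j_*=Mp_c+\frac{\ln M}{4F_c}+O(1).$$

We also have $r:=V_{j_*+1}/V_{j_*}\to e^{2F_c}$.

(a) The radius of $\mathcal A$ is $\min(M,|\zeta|+J)$, where $J$ is independent of $\zeta$ and $\Pr(J\ge j)=e^{-2F_nj}$. Thus $\Pr(X\ge1)=\Pr(|\zeta|+J\ge j_*)$. Since $\mathbb EJ$ is bounded, (14) and the Berry–Esseen theorem give (15).

For (b) and (c), the probability that the radius equals $j$ is $\pi_j\asymp V_jp^j(1-p)^{M-j}$, uniformly in $j$. In particular,

$$\pi_{j_*}\asymp M^{-F_n/(2F_c)}e^{-MD}.$$

Partial sums of a log-concave sequence are log-concave, so $V_j\le V_{j_*}r^{j-j_*}$ for every $j$. Writing $X_j=2^{k-M}V_j$, we obtain

$$\pi_j\le c\,\pi_{j_*}\big(re^{-2F_n}\big)^{j-j_*},\qquad X_j\le c\,r^{j-j_*}.$$

(b) The upper bound in (11) is at most $\sum_j\pi_j\min(1,\kappa X_j)$. Its terms decay geometrically above $j_*$ because $F_n>F_c$, and below $j_*$ because $F_n<2F_c$. It is therefore $O(\pi_{j_*})$. The lower bound in (11) is at least $\pi_{j_*+1}(1-1/r)\asymp\pi_{j_*}$.

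(c) By (11), both success probabilities are within a factor $1+\kappa$ of $\sum_j\pi_j\min(1,1/X_j)$. The terms decay geometrically below $j_*$ because $F_n<F_c$. Above $j_*$ they are of order $\pi_{j_*}e^{-2F_n(j-j_*)}$. The sum is thus of order $\pi_{j_*}$. ∎

## VI. A construction with linear encoding cost

The matrix $C_n^{-1}$ is typically dense. To avoid it, the authors of [6] proposed, for $K=1,2$, taking $C_n$ to have ones on the diagonal and immediately below it. The codeword is then the sequence of partial sums of $C_s\xi$, as in a repeat–accumulate code [18], and is computed in $O(M)$ operations.

For larger fixed $K$, this construction retains the optimal critical window. Let $Z=\mathbb E\,2\sqrt{\omega_1(1-\omega_1)}$ be the Bhattacharyya parameter of the channel.

**Theorem 5.** *Fix a rational $R\in(0,1)$ and $Z_0\in(0,1)$. There is $K_0$ with the following property. Let $K\ge K_0$ be even, let $C=K/R$ be an integer, and let $C_n$ be the bidiagonal matrix. Freeze $\xi_1=0$ and average over $C_s$, discarding no codes. Then Theorems 3 and 4(a) hold for those of their channels that have $Z\le Z_0$.*

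The proof is given in Appendix D. The connectivity depends on $R$ and $Z_0$, but not on $M$ or on the gap to capacity.

## VII. Summary

For $K\ge3$ and odd $L\ge3$, regular MN codes obey the pairwise bound of a random linear code up to a constant factor, once one bit is frozen and a fraction $O(1/M)$ of the codes is discarded. Under optimal decoding on the BSC, the location, width and shape of their transition agree with those of the best codes. So do the exponent and the power-law prefactor, both above capacity and between the critical rate and capacity. For these connectivities this answers the finite size question raised in [6].

We have not treated $K=2$, the bidiagonal construction with small $K$, or biased messages. The constant factors in Theorem 4 also remain open. Finding them would require the joint statistics of several codewords.

## Appendix A: The entropy inequality

We prove Lemma 1. For $x\in[0,1]$ and $u\in[0,1)$ put

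$$d(x\|u)=\frac{1+x}2\log_2\frac{1+x}{1+u}+\frac{1-x}2\log_2\frac{1-x}{1-u},$$

and define

$$\Phi(x,y)=\inf_{u,v\in[0,1)}\Big\{3d(x\|u)+3d(y\|v)+\log_2(1+u^3v^3)\Big\}. \tag{A1}$$

The function $\Phi(x,y)-3I(x)-3I(y)$ is a bounded infimum of affine functions, so it is concave and upper semicontinuous. Hence $\Phi$ is continuous in the open unit square and along every segment in the closed square.

**Step 1: reduction to six sockets.** Let $a=(1-x)/2$ and $b=(1-y)/2$. Call a row socket active if it is matched to a non-zero coordinate of $S$ or $\tau$. The active sockets form independent uniform subsets, of sizes $aKM$ and $bLM$, of the two sets of row sockets. Equation (2) says that every row has an even number of them.

Counting by the empirical law $P$ of the row patterns gives

$$P_0(C_sS=C_n\tau)\le M^{O(1)}\max_P2^{M[H(P)-KH_2(a)-LH_2(b)]}.$$

Here $P$ is supported on even patterns and has mean weights $Ka$ and $Lb$ in the two groups. Symmetrising within each group does not decrease the entropy $H(P)$. We may therefore assume that every marginal equals $a$ in the first group and $b$ in the second.

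For any product law $\Pi$, Gibbs' inequality gives

$$H(P)\le-\mathbb E_P\log_2\Pi+\log_2\Pi(\text{even}).$$

Let $\Pi$ have magnetisation $\pm u$, with the sign of $x$, on three sockets of the first group, and $x$ on the others. Treat the second group likewise, with $v$ and $y$. Then

$$-\mathbb E_P\log_2\Pi=KH_2(a)+LH_2(b)+3d(|x|\,\|u)+3d(|y|\,\|v),$$

and $\Pi(\text{even})\le(1+u^3v^3)/2$. Consequently

$$P_0(C_sS=C_n\tau)\le M^{O(1)}2^{M[\Phi(|x|,|y|)-1]}. \tag{A2}$$

**Step 2: reduction to the diagonal.** We claim that

$$\Phi(x,y)\le\Phi(g,g),\qquad g=\sqrt{xy},\quad 0<x,y<1. \tag{A3}$$

The objective in (A1) diverges as $u$ or $v$ tends to 1. Its derivative in $u$ is negative at $u=0$, and likewise for $v$. So it has a minimiser $(u,v)$ in the open square. With $z=u^3v^3$, the stationarity conditions read

$$x=\frac{u+z/u}{1+z},\qquad y=\frac{v+z/v}{1+z}.$$

The addition formula gives $\operatorname{artanh}x-\operatorname{artanh}u=\operatorname{artanh}(z/u)$. Hence

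$$x\,\partial_xd(x\|u)=\frac{\chi(z/u)}{(1+z)\ln2},\qquad\chi(t)=\Big(t+\frac zt\Big)\operatorname{artanh}t,$$

and similarly for $y$ and $v$. The function $\chi$ is increasing on $(0,1)$, since its power series has non-negative coefficients.

Suppose $x>y$. Exchanging $u$ and $v$ changes the objective by $3(x-y)(\operatorname{artanh}u-\operatorname{artanh}v)/\ln2$, so minimality forces $u\ge v$. It follows that

$$x\,\partial_xd(x\|u)\le y\,\partial_yd(y\|v).$$

Now consider the continuous function $t\mapsto\Phi(ge^t,ge^{-t})$ on $[0,-\ln g)$. Holding the minimiser fixed while increasing $t$ shows that its upper right derivative is non-positive for $t>0$. The function is therefore non-increasing, which proves (A3).

**Step 3: the diagonal.** We show that

$$\Delta(g):=I(g)^2-\Phi(g,g)>0\qquad(0<g<1). \tag{A4}$$

For $g\le0.6$ take $u=v=g$. Since $g^2<1/(4\ln2)$, equation (3) gives

$$\Phi(g,g)\le\frac{g^6}{\ln2}<\frac{g^4}{4\ln^22}\le I(g)^2 .$$

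For $g\ge0.6$ put $a=(1-g)/2\le1/5$, and take $u=v=(1-\sqrt s)/(1+\sqrt s)$. With $G(s)=1+15s+15s^2+s^3$, this choice gives

$$\Phi(g,g)\le1-6H_2(a)+\log_2G(s)-3a\log_2s .$$

It is thus enough to find $s\in(0,1)$ with

$$\log_2G(s)-3a\log_2s<4H_2(a)+H_2(a)^2 . \tag{A5}$$

For $a\le1/50$ take $s=a/5$. We have $G(s)\le e^{15s}$ and $H_2(a)\ln2\ge a(1-a-\ln a)$. So $4H_2(a)$ exceeds the left side of (A5) by at least

$$\frac{a}{\ln2}\Big[\ln\frac{e}{125a}-4a\Big].$$

The bracket decreases in $a$, and at $a=1/50$ it equals $0.92-\ln2.5>0$.

For $1/50\le a\le1/5$ we use the concavity of the right side of (A5). Its second derivative is $(4+2H_2)H_2''+2H_2'^2$. This is negative because

$$\frac{H_2'^2}{|H_2''|}=\frac{(1-g^2)\operatorname{artanh}^2g}{\ln2}\le\frac1{\ln2}<2 .$$

For fixed $s$ the left side of (A5) is affine in $a$. It therefore suffices to check the endpoints of the four intervals in Table I.

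**Table I.** Verification of (A5). Columns three and four are upper bounds, and column five contains lower bounds.

| Interval for $a$ | $s$ | $\log_2G(s)$ | Left side at endpoints | Right side at endpoints |
|---|---|---|---|---|
| $[1/50,\ 1/20]$ | $2^{-7}$ | 0.162 | 0.582, 1.212 | 0.585, 1.227 |
| $[1/20,\ 1/12]$ | $2^{-6}$ | 0.309 | 1.209, 1.809 | 1.227, 1.826 |
| $[1/12,\ 1/7]$ | $2^{-5}$ | 0.569 | 1.819, 2.712 | 1.826, 2.716 |
| $[1/7,\ 1/5]$ | $2^{-4}$ | 0.998 | 2.713, 3.398 | 2.716, 3.408 |

This proves (A4). The function $\Delta$ is continuous, and hence non-negative, on $[0,1]$.

**Step 4: conclusion.** Applying Cauchy–Schwarz to the series (3) gives $I(\sqrt{xy})^2\le I(x)I(y)$. Together with (A3), this yields

$$\Phi(x,y)\le I(x)I(y)-\Delta(\sqrt{xy})$$

in the open square. The inequality extends to the boundary by continuity along segments. Substituting it in (A2) proves Lemma 1. ∎

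## Appendix B: Local estimates

**Proof of Lemma 2(a).** Activate the $KM$ row sockets independently with probability $a=(1-x)/2$. Conditioning on a total of $aKM$ active sockets recovers the configuration model. By Stirling's formula this total has probability at least $cM^{-1/2}$.

Before conditioning, the row parities equal $t$ with probability at most $2^{-M}(1+|x|^K)^M$. Given these parities, the rows remain independent. Since $K\ge3$ and $|x|\le x_1$, the number of active sockets in row $\mu$ takes each of the values $t_\mu$ and $t_\mu+2$ with probability bounded below. By the Kolmogorov–Rogozin inequality, the required total then has conditional probability at most $cM^{-1/2}$.

Bayes' rule gives the claim. The proof for $C_n$ is identical. ∎

**Proof of Lemma 2(b).** Put $n=|S|+|\tau|$ and $\Lambda=\max(C,L)$, and assume $n\le M/(2\Lambda)$. The number $E$ of column sockets belonging to non-zero coordinates satisfies $3n\le E\le\Lambda n$.

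If (2) holds, these sockets can be paired so that the two members of each pair are matched to the same row. There are at most $E^{E/2}$ pairings. Fix one and expose the sockets in turn. The second member of a pair joins the row of the first with conditional probability at most $2/M$. Hence

$$P_0(C_sS=C_n\tau)\le(2E/M)^{E/2}\le(2\Lambda n/M)^{3n/2}.$$

There are at most $(2eM/n)^n$ pairs $(S,\tau)$ of total weight $n$. The expected number of solutions of that weight is thus at most $(c\sqrt{n/M})^n$. Choose $\eta\le1/(2\Lambda)$ with $c\sqrt\eta\le1/2$. The sum over $2\le n\le\eta M$ is then at most

$$\sum_{n\ge2}c^2\,\frac nM\,2^{2-n}=O(1/M).$$

Finally, $(\mathbf 0,\mathbf 1)$ violates all $M$ checks, because $L$ is odd. Changing at most $\eta M$ coordinates affects at most $M/2$ of them. ∎

## Appendix C: Invertibility

We prove Lemma 3. Much finer results on the rank are known for related models of regular random matrices [19]. The bound we need follows from a switching argument.

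A bipartite configuration model with fixed degrees has no multiple edges with probability bounded away from zero [20]. It remains to show that a uniform Boolean matrix $B$ with $L$ ones per row and column is invertible with probability bounded away from zero.

We first count kernel vectors, using Lemmas 1 and 2 with $S=\mathbf 0$.

- By Lemma 2(a) and (6), the expected number with $|y|\le1/4$ is $O(1)$.
- There are none of weight one. By Lemma 2(b), the other non-zero vectors with $|y|\ge1-2\eta$ contribute $O(1/M)$.
- The remaining vectors contribute an exponentially small amount, since $\Sigma(1,y)=-\Delta(\sqrt{|y|})$.

Thus $\mathbb E|\ker B|=O(1)$, and there is a constant $r_0$ such that the corank is at most $r_0$ with probability at least $1/2$. Moreover, with probability $1-o(1)$, all non-zero kernel vectors of $B$ and $B^T$ have $|y|\le1/4$. We call such a matrix balanced.

Choose two non-zero entries $(\mu,j)$ and $(\mu',j')$ independently and uniformly. If $B_{\mu j'}=B_{\mu'j}=0$, move the two ones to those positions; otherwise do nothing. This step is symmetric, so it preserves the uniform law. It is blocked with probability $O(1/M)$. When performed, it adds $(e_\mu+e_{\mu'})(e_j+e_{j'})^T$ to $B$ modulo 2, where the $e_i$ are unit vectors.

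Let $B$ be singular and balanced, with non-zero left and right kernel vectors $u$ and $v$. Suppose that $u_\mu\ne u_{\mu'}$ and $v_j\ne v_{j'}$. Then $e_\mu+e_{\mu'}$ lies outside the column space and $e_j+e_{j'}$ lies outside the row space, so the switch raises the rank by one.

Let $f_{\alpha\beta}$ be the fraction of non-zero entries with $(u_\mu,v_j)=(\alpha,\beta)$. By regularity and balance, all row and column sums of this $2\times2$ array are at least $3/8$. So either both diagonal entries or both off-diagonal entries are at least $3/16$. The rank therefore rises with probability at least $2(3/16)^2-O(1/M)\ge1/15$.

Writing $q_r$ for the probability of corank $r$, stationarity gives $q_{r-1}\ge q_r/15-o(1)$ for $r\ge1$. Some $r\le r_0$ has $q_r\ge1/(2r_0+2)$, whence

$$q_0\ge\frac{15^{-r_0}}{2r_0+2}-o(1).\qquad∎$$

## Appendix D: The bidiagonal construction

We prove Theorem 5. By [20] we may work in the configuration model for $C_s$, at the cost of a constant factor in expected counts.

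Since $K$ is even, $S$ and $S+\mathbf 1$ have the same codeword $\tau(S)$. So every non-zero message is represented by some $S\ne\mathbf 0$ with $x\ge0$. Put

$$\alpha=\frac{C|S|}{M}=\frac{K(1-x)}2,\qquad A=\ln\frac4R,$$

and take $K>\max(4,2A)$. We call $S$ heavy if $\alpha>A$, and light otherwise.

**Heavy vectors.** Here $x^{K-2}\le e^{-2A(K-2)/K}\le R/4$, so $Mx^K\le Nx^2/4$. By Lemma 2(a) and (6), any given word is the codeword of a heavy vector with probability at most $\kappa2^{k-M}$, for some constant $\kappa\ge1$.

At most $\Omega$ noise words are at least as probable as the true one. We apply the union bound to heavy vectors and the Bhattacharyya bound to light ones, counting ties as errors. This gives

$$\langle P_e\rangle\le\mathbb E\min(1,\kappa X)+c\sum_{S\ \text{light}}\mathbb E_0\,Z_0^{|\tau(S)|}, \tag{D1}$$

where $\mathbb E_0$ is expectation under $P_0$. It suffices to show that the last sum is $O(1/M)$. Indeed, (D1) can then replace the upper bound in (11) in the proofs of Theorems 3 and 4(a).

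**Light vectors.** Give a row weight $w_0$ or $w_1$ according to its parity, and give each non-zero partial sum a factor $Z_0$. The total weight of all parity sequences is at most $2\lambda^M$, where $\lambda$ is the largest eigenvalue of the transfer matrix

$$\begin{pmatrix}w_0&w_1\sqrt{Z_0}\\ w_1\sqrt{Z_0}&w_0Z_0\end{pmatrix}.$$

Put $c_1=3/(1-Z_0)$ and $\alpha_0=e^{-8c_1}$.

First let $\alpha\le\alpha_0$. Weight each active socket by $\sqrt\alpha/K$, so that $w_0\le\cosh\sqrt\alpha$ and $w_1\le\sinh\sqrt\alpha$. Then

$$\lambda\le\cosh\sqrt\alpha+\frac{\sinh^2\sqrt\alpha}{1-Z_0}\le e^{c_1\alpha}.$$

There are $E=\alpha M$ active sockets, and $\binom{KM}{E}\ge(K/\alpha)^E$. Hence

$$\mathbb E_0\,Z_0^{|\tau(S)|}\le\frac{2\lambda^M}{(\sqrt\alpha/K)^E\binom{KM}{E}}\le2\big(e^{c_1}\sqrt\alpha\big)^E\le2\alpha^{3E/8}.$$

At most $(eK/\alpha)^i$ vectors have weight $i$, and for them $E=Ci$. They contribute at most $2(eK\alpha^{3C/8-1})^i$. For large $K$ we have $eK\alpha_0^{3C/8-2}\le1$, so this is at most $2(Ci/M)^i$. The sum over $1\le i\le\alpha_0M/C$ is $O(1/M)$.

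Now let $\alpha_0\le\alpha\le A$. Activate the sockets independently with probability $\alpha/K$. Conditioning on the correct total costs a factor at most $KM+1$. The row parities have probabilities $w_0=1-w_1$ and

$$w_1=\frac{1-x^K}2\ge w_*:=\frac{1-e^{-2\alpha_0}}2 .$$

Bounding $\lambda$ by the largest row sum gives $\lambda\le1-w_*(1-\sqrt{Z_0})$, a constant below 1 that does not depend on $K$. There are at most $2^{NH_2(A/K)}$ light vectors. For large $K$ their contribution in this range is therefore exponentially small. ∎

## References

[1] C. E. Shannon, Bell Syst. Tech. J. **27**, 379 and 623 (1948).

[2] P. Elias, "Coding for noisy channels," IRE Conv. Rec., part 4, 37 (1955).

[3] Y. Polyanskiy, H. V. Poor and S. Verdú, IEEE Trans. Inf. Theory **56**, 2307 (2010).

[4] R. G. Gallager, *Low-Density Parity-Check Codes* (MIT Press, 1963).

[5] D. J. C. MacKay and R. M. Neal, "Good codes based on very sparse matrices," Lecture Notes in Computer Science **1025**, 100 (1995).

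[6] T. Murayama, Y. Kabashima, D. Saad and R. Vicente, "The statistical physics of regular low-density parity-check error-correcting codes," arXiv:cond-mat/0003121.

[7] T. Tanaka and D. Saad, "Typical performance of low-density parity-check codes over general symmetric channels," arXiv:cond-mat/0204554.

[8] K. Kasai, "MacKay-Neal codes achieve capacity under MAP decoding," arXiv:2610.10277.

[9] K. Kasai, "Spatially coupled MacKay-Neal codes achieve capacity on BMS channels at fixed degrees," arXiv:2609.15526.

[10] K. Kasai, "Finite-degree quantum LDPC codes reaching the Gilbert–Varshamov bound," preprint (2026).

[11] C.-H. Hsu and A. Anastasopoulos, "Capacity-achieving codes with bounded graphical complexity on noisy channels," arXiv:cs/0509062.

[12] Y. Liu and M. Effros, "Finite-blocklength and error-exponent analyses for LDPC codes in point-to-point and multiple access communication," arXiv:2005.06428.

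[13] Y. Ishai, E. Kushilevitz, R. Ostrovsky and A. Sahai, "Cryptography with constant computational overhead," Proc. STOC (2008); E. Druk and Y. Ishai, "Linear-time encodable codes meeting the Gilbert–Varshamov bound and their cryptographic applications," Proc. ITCS (2014).

[14] N. Elkayam and M. Feder, "Achievable and converse bounds over a general channel and general decoding metric," Proc. IEEE Information Theory Workshop (2015).

[15] R. G. Gallager, *Information Theory and Reliable Communication* (Wiley, 1968), chapter 5.

[16] N. Shulman and M. Feder, IEEE Trans. Inf. Theory **45**, 2101 (1999).

[17] B. A. Rogozin, Theory Probab. Appl. **6**, 94 (1961).

[18] D. Divsalar, H. Jin and R. J. McEliece, "Coding theorems for 'turbo-like' codes," Proc. 36th Allerton Conference (1998).

[19] A. Mészáros, Trans. Amer. Math. Soc. **373**, 6529 (2020); J. Huang, Duke Math. J. **170**, 3977 (2021).

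[20] A. Békéssy, P. Békéssy and J. Komlós, Studia Sci. Math. Hungar. **7**, 343 (1972).
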